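# Optimized Certainty Equivalent Risk Minimization for Uncertainty Quantification: Calibration, Variance Collapse, and the Optimal Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean variance estimation (MVE) when the Gaussian negative log-likelihood is aggregated by an Optimized Certainty Equivalent (OCE) risk, and ask which utility and how much risk aversion give the most accurate predictive distribution. We first show that entropic risk is the only risk-averse OCE that is calibrated after a constant rescaling of the variance. We then determine its worst-case squared Hellinger error, up to universal constants, for every risk aversion $\beta\in(0,1]$. With $n$ samples, a model of pseudo-dimension $V$, and true noise levels that vary by a factor of at most $\Lambda$, this error is
$$\min\Big\{1,\ \frac{\Lambda^\beta}{\beta}\Big(\frac Vn\Big)^{\frac1{1+\beta}}\Big(\log\frac nV\Big)^{-\frac{\beta}{2(1+\beta)}}\Big\}.$$
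The bound needs no variance floor and no bound on inputs or parameters, so it covers models in which the likelihood is unbounded. The best risk aversion is of order $1/\log(\Lambda n/V)$, and it gives the error $(V/n)\log(\Lambda n/V)$. Finally, we prove that no other OCE of the negative log-likelihood, and no sample average of any loss function, has a better worst-case order.

## 1 Introduction

Decisions based on a regression model often require an estimate of the uncertainty of each prediction. MVE (Nix and Weigend 1994) supplies one by fitting a mean function and a variance function with the Gaussian negative log-likelihood (NLL). A flexible model can, however, interpolate a single observation and shrink the variance there. This sends the training loss to $-\infty$ regardless of the fit elsewhere. Such *variance collapse* is classical for Gaussian mixtures (Kiefer and Wolfowitz 1956) and remains a difficulty for neural networks (Wong-Toi et al. 2024; Jordahn et al. 2026).

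Gupte, Prashanth, and Bhat (2026) proposed replacing the expected NLL by its OCE risk (Ben-Tal and Teboulle 2007). In an experiment with the exponential utility, they observed much better calibration. Their theory concerns optimization error, assumes a variance floor for this application, and leaves the utility to the preferences of the user.

In uncertainty quantification there is a true conditional distribution to recover, so utilities can be compared objectively. We therefore ask: *how risk-averse should one be in order to learn that distribution?*

**Table 1:** Comparison of related works.

| Reference | Estimator | Unbounded likelihood covered | Guarantee |
|---|---|---|---|
| Gupte et al. 2026 | OCE minimization | ✗ | Optimization error |
| Ferrari and Yang 2010 | $L_q$-likelihood | ✗ | Asymptotic, parametric |
| Bilodeau et al. 2023 | Aggregation over a cover | ✗ | Minimax up to logarithms |
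| Baraud and Birgé 2018 | Min–max of pairwise tests | ✓ | Non-asymptotic Hellinger bounds |
| This work | OCE minimization | ✓ | Exact order for each $\beta$; optimal among loss minimizers |

**Our contributions.** We first characterize the utilities whose population minimizer recovers the true distribution after a constant rescaling. Only the exponential utilities do, and their fitted variance must be divided by $1+\beta$.

Our main contribution is the exact order of the worst-case error of entropic risk minimization. Too little risk aversion rewards variance collapse, while too much rewards fitting the largest residuals. The two effects balance at $\beta\asymp1/\log(\Lambda n/V)$. Our upper bound also allows for approximation and optimization errors.

Finally, we show that this choice is optimal among all OCEs of the NLL and all sample averages of a loss. When $\Lambda$ is at most polynomial in $n/V$, it is minimax optimal among all estimators.

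**Related work.** Minimizing the entropic risk of the NLL is a case of tilted empirical risk minimization (Li et al. 2021). It is also maximum $L_q$-likelihood estimation with $q=1+\beta$, which Ferrari and Yang (2010) analyzed asymptotically in regular parametric models, including when $q\to1$. That this criterion targets a power of the true density goes back to Campbell (1965). Liu and Saona (2026) study proper scoring rules for agents with entropic preferences. Seitzer et al. (2022) reweight the NLL by a power of the predicted variance, using a stop-gradient operation.

Gendre (2008) gives finite-sample bounds for heteroscedastic Gaussian regression with linear models and a known bound on the variance ratio. Bilodeau, Foster, and Roy (2023) treat general conditional densities that are bounded above. The closest guarantees are those for $\rho$-estimators (Baraud, Birgé, and Sart 2017; Baraud and Birgé 2018). These attain the order $(V/n)\log(n/V)$ on density classes of VC dimension $V$ by solving a min–max problem over pairwise tests.

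Our results differ in three ways. i) Unlike the $L_q$-likelihood theory, they are non-asymptotic, two-sided, and free of regularity conditions on the parameterization. ii) They show that minimizing a single risk reaches the rate of $\rho$-estimators if $\log\Lambda=O(\log(n/V))$, and that no sample average of a loss does so otherwise. iii) Unlike examples in which a particular contrast fails on a class of large entropy (Birgé and Massart 1993), our lower bound holds for every loss, already with $V=2$.

Our upper bound builds on the bracketing argument of Wong and Shen (1995) and the offset symmetrization of Liang, Rakhlin, and Sridharan (2015).

**Preliminaries.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. The pseudo-dimension of a class of real functions $f$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$. We write $P_n$ for the sample average and assume that estimators and suprema over models are measurable. The squared Hellinger distance between $\mathcal N(a,s^2)$ and $\mathcal N(0,1)$ is
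$$h^2(a,s)\triangleq1-\sqrt{\frac{2s}{1+s^2}}\exp\Big(-\frac{a^2}{4(1+s^2)}\Big).\tag{1}$$

## 2 OCE Risk for Mean Variance Estimation

Let $\xi=(X,Y)$, where
$$Y=\mu_*(X)+\sigma_*(X)\,\epsilon$$
and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. The distribution of $X$ is arbitrary. A *forecaster* is a pair of measurable functions $\theta=(\mu_\theta,\sigma_\theta)$ with $\sigma_\theta>0$, and $\theta_*\triangleq(\mu_*,\sigma_*)$.

Let $h_\theta^2(x)$ be the squared Hellinger distance between the Gaussians that $\theta$ and $\theta_*$ assign to $x$. We measure error by
$$H(\theta)\triangleq\mathbb E[h_\theta^2(X)].$$
Total variation distance is at most $\sqrt2$ times Hellinger distance. Hence the coverage of every prediction interval issued by $\theta$ is within $\sqrt{2H(\theta)}$ of its nominal level.

**Definition 1.** For a convex nondecreasing $u:\mathbb R\to\mathbb R$, let $\mathrm{OCE}_u(Z)\triangleq\inf_t\{t+\mathbb E[u(Z-t)]\}$. For $r>0$, define the loss
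$$F_r(\theta,\xi)\triangleq\log\big(r\sigma_\theta(X)\big)+\frac{(Y-\mu_\theta(X))^2}{2r^2\sigma_\theta(X)^2}.$$

Training with $F_r$ amounts to training with the usual NLL and then dividing the fitted standard deviation by $r$.

**Characterization of calibrated utilities.** We call $(u,r)$ *calibrated* if $\theta_*$ minimizes $\mathrm{OCE}_u(F_r(\theta,\xi))$ over forecasters for every data distribution in which $\sigma_*$ takes at most two values.

**Assumption 1.** The utility $u$ is continuously differentiable, $u'$ takes values on both sides of $1$, and $u'(x)=O(e^{\nu x})$ as $x\to\infty$ for some $\nu<r^2$.

The growth condition keeps the risk finite under small rescalings of $\sigma_*$. It holds for every utility of polynomial growth.

**Proposition 1.** *Suppose Assumption 1 holds. Then $(u,r)$ is calibrated if and only if $u(x)=c_1e^{\beta x}+c_2$ for some $c_1,\beta>0$ and $c_2\in\mathbb R$, and $r=\sqrt{1+\beta}$. In that case, $\theta_*$ is the a.s. unique minimizer whenever $\mathbb E[\sigma_*(X)^\beta]<\infty$.*

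**Remark 1.** Without rescaling, the population minimizer of entropic risk overstates the variance by the factor $1+\beta$. For $\beta=1$, its nominal $90\%$ intervals have about $98\%$ coverage.

## 3 Entropic Risk Minimization Using Samples

Fix $\beta\in(0,1]$ and $r=\sqrt{1+\beta}$. Given i.i.d. copies $\xi_1,\dots,\xi_n$ of $\xi$, the entropic risk and its sample-average approximation are
$$\mathrm{OCE}(\theta)\triangleq\frac1\beta\log\mathbb E\big[e^{\beta F_r(\theta,\xi)}\big],\qquad \Psi_\beta(\theta)\triangleq\frac1\beta\log P_n\,e^{\beta F_r(\theta,\cdot)}.$$
We make one assumption on the model $\Theta$, which is a set of forecasters.

**Assumption 2.** The classes $\{\mu_\theta:\theta\in\Theta\}$ and $\{\sigma_\theta:\theta\in\Theta\}$ have pseudo-dimension at most $V$, where $V\ge2$ is an integer and $n\ge8V$.

**Example 1 (Neural networks).** Let $\mu_\theta$ and $\log\sigma_\theta$ be the outputs of a ReLU network with $p$ unrestricted weights and depth $D$. Then one may take $V=O(pD\log p)$ (Bartlett et al. 2019).

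Define
$$\ell\triangleq\log\frac nV,\qquad R_\beta\triangleq\frac1\beta\Big(\frac Vn\Big)^{\frac1{1+\beta}}\ell^{-\frac\beta{2(1+\beta)}}.$$
Suppose $\sigma_*\le\bar\sigma$ for some $\bar\sigma$, which need not be known, and let
$$w(x)\triangleq\Big(\frac{\sigma_*(x)}{\bar\sigma}\Big)^\beta,\qquad G_\theta(\xi)\triangleq\frac{e^{\beta F_r(\theta_*,\xi)}-e^{\beta F_r(\theta,\xi)}}{\beta\,r^{1+\beta}\,\bar\sigma^\beta}.$$
Thus $P_nG_\theta\ge0$ exactly when $\Psi_\beta(\theta)\le\Psi_\beta(\theta_*)$. The following lemma limits how well an inaccurate forecaster can do on the sample.

**Lemma 1.** *Suppose Assumption 2 holds and $\sigma_*\le\bar\sigma$. Then*
$$\mathbb E\sup_{\theta\in\Theta}\Big\{P_nG_\theta+\frac1{105}\,\mathbb E\big[w(X)h_\theta^2(X)\big]\Big\}\le CR_\beta.$$

The reason is that fitting a typical observation perfectly gains only $O(1/\beta)$, however small the predicted variance is. All standard deviations below $e^{-C/\beta}(V/n)^C\sigma_*(x)$ can therefore be treated together. Risk aversion thus acts like a variance floor set relative to the unknown noise level.

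**Theorem 2 (Oracle inequality).** *Suppose the assumptions of Lemma 1 hold. Let $\theta'$ be a fixed forecaster, let $\eta\ge0$, and let the estimator $\hat\theta\in\Theta$ satisfy $\Psi_\beta(\hat\theta)\le\Psi_\beta(\theta')+\eta$ a.s. Then, for $X$ independent of the sample,*
$$\mathbb E\big[w(X)h_{\hat\theta}^2(X)\big]\le C\big(R_\beta+\eta+\mathrm{OCE}(\theta')-\mathrm{OCE}(\theta_*)\big).$$
*In particular, for $\beta=1/\log n$,*
$$\mathbb E[H(\hat\theta)]\le C\Big(\frac{V\log n}n+\eta+\mathrm{OCE}(\theta')-\mathrm{OCE}(\theta_*)\Big)+\mathbb P\Big(\sigma_*(X)<\frac{\bar\sigma}n\Big).$$

The theorem applies to any $\eta$-minimizer of $\Psi_\beta$ over $\Theta$, with any $\theta'\in\Theta$. The choice $\beta=1/\log n$ uses no knowledge of the model or the noise. The second bound remains useful when the noise is not bounded below, for example when $X$ is uniform on $(0,1)$ and $\sigma_*(x)=x$.

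## 4 Optimal Risk Aversion

We now compare training criteria, that is, data-dependent functions $\Psi$ of the forecaster. Fix $n$, $V$ and $\Lambda\ge1$. An *instance* consists of a data distribution with $1\le\sigma_*\le\Lambda$ and a model $\Theta\ni\theta_*$ satisfying Assumption 2. The lower limit $1$ only fixes the unit of measurement.

**Definition 2.** The worst-case error of a criterion $\Psi$ is
$$\mathcal R(\Psi)\triangleq\sup_{\text{instances}}\ \mathbb E\Big[\sup\big\{H(\theta):\theta\in\Theta,\ \Psi(\theta)\le\Psi(\theta_*)\big\}\Big].$$

**Theorem 3 (Exact order).** *For all $\beta\in(0,1]$, $\Lambda\ge1$, $V\ge2$ and $n\ge8V$,*
$$\mathcal R(\Psi_\beta)\asymp\min\{1,\Lambda^\beta R_\beta\}.$$

Let $\beta_*\triangleq1/\log(\Lambda n/V)$ and write $\beta=k\beta_*$. Since $1\le\ell\le e^{\ell/2}$, the definition of $R_\beta$ gives
$$\frac{e^{3k/8}}k\le\frac{\Lambda^\beta R_\beta}{(V/n)\log(\Lambda n/V)}\le\frac{e^k}k.\tag{2}$$
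Until the error saturates at a constant, too little risk aversion therefore costs a factor $1/k$, and too much costs a factor exponential in $k$. A fixed $\beta$ loses a power of $n$.

We next compare $\Psi_{\beta_*}$ with two families of criteria:

* **OCE criteria:** $\Psi(\theta)=\inf_t\{t+P_nu(F_r(\theta,\cdot)-t)\}$, for any convex nondecreasing $u$ and any $r>0$.
* **Additive criteria:** $\Psi(\theta)=\frac1n\sum_iS(\mu_\theta(X_i),\sigma_\theta(X_i),Y_i)$, for any measurable real-valued $S$.

The choices $u,r,S$ may depend on $n,V,\Lambda$. The second family includes every real-valued scoring rule and the NLL with any pointwise variance penalty. No integrability of $S$ is assumed.

**Theorem 4 (Optimality).** *Let $\Lambda\ge1$, $V\ge2$ and $n\ge8V$. Every OCE criterion and every additive criterion satisfies*
$$\mathcal R(\Psi)\ge c\min\Big\{1,\frac Vn\log\frac{\Lambda n}V\Big\},$$
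*and $\Psi_{\beta_*}$ attains this order. The lower bound persists for models in which every forecaster satisfies $1\le\sigma_\theta\le\Lambda$. Moreover, every estimator of any kind has expected error at least $c(V/n)\log(n/V)$ on some instance.*

**Remark 2.** Letting $\Lambda\to\infty$ shows that no criterion in either family is uniformly consistent, even for $V=2$. The instances responsible for $\log\Lambda$ are statistically easy. Their models contain only two distinct data distributions, and a likelihood-ratio test between these has expected error at most $1/n$. The term $\log\Lambda$ is therefore a cost of using such criteria.

**Remark 3.** The lower bounds do not rely on the inner supremum in Definition 2. The last claim of Theorem 4 covers all estimators. In the other hard instances, all forecasters other than $\theta_*$ have the same error. The bounds therefore hold for exact minimizers whenever these exist, with ties in Theorem 4 broken against $\theta_*$.

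## 5 Conclusions

For mean variance estimation, calibration singles out the exponential utility, and worst-case accuracy singles out a risk aversion of order $1/\log(\Lambda n/V)$. This vanishing amount of risk aversion removes the need for a variance floor and is optimal among the criteria considered.

The results assume Gaussian noise, and our constants are not optimized. Theorem 2 applies once a low training risk is reached, but does not assert that a gradient method reaches it. The $\log\Lambda$ lower bound does not cover weight penalties, early stopping or stop-gradient updates.

# Supplementary Material

**Organization of the supplementary material.** Appendix A introduces a change of measure and proves Proposition 1. Appendix B proves the upper bounds. Appendix C constructs the hard instances and proves Theorems 3 and 4.

## A Characterization of Calibrated Utilities

### A.1 A change of measure

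Let $r=\sqrt{1+\beta}$, and set
$$\gamma\triangleq\frac\beta{1+\beta},\quad\zeta\triangleq\frac\epsilon r,\quad W\triangleq\frac{e^{\gamma\epsilon^2/2}}r,\quad a_\theta\triangleq\frac{\mu_\theta-\mu_*}{r\sigma_*},\quad s_\theta\triangleq\frac{\sigma_\theta}{\sigma_*}.$$
Let $Q$ be the standard normal law, $\varphi$ its density, and $q_{a,s}$ the density of $\mathcal N(a,s^2)$. Put $L_{a,s}\triangleq\log(q_{a,s}/\varphi)$ and $L_\theta\triangleq L_{a_\theta(X),s_\theta(X)}(\zeta)$. Direct substitution gives
$$\mathbb E[Wf(\zeta)]=Q[f],\qquad e^{\beta F_r(\theta,\xi)}=r^{1+\beta}\sigma_*(X)^\beta\,We^{-\beta L_\theta}.\tag{3}$$

### A.2 Proof of Proposition 1

**Sufficiency.** The OCE of $c_1e^{\beta x}+c_2$ differs from entropic risk by a constant. Since $Q[e^{L_{a,s}}]=1$, Jensen's inequality gives $Q[e^{-\beta L_{a,s}}]\ge1$, with equality only at $(a,s)=(0,1)$. The claim follows from (3) by conditioning on $X$.

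**Necessity.** Let $v\triangleq\epsilon^2/(2r^2)$ and $m(a)\triangleq\mathbb E[u'(a+v)]$. By Assumption 1, $m$ is finite and takes values on both sides of $1$. The same assumption justifies the differentiations below.

Fix $a\in\mathbb R$. Choose $a'$ and $p\in(0,1]$ with $p\,m(a)+(1-p)m(a')=1$. Let $\log(r\sigma_*(X))$ equal $a$ with probability $p$, and $a'$ otherwise. The first-order condition shows that $t=0$ attains the infimum in $\mathrm{OCE}_u(F_r(\theta_*,\xi))$.

Multiply $\sigma_*$ by $e^y$ on the first event, and bound the resulting OCE from above by taking $t=0$. Calibration implies that $y\mapsto\mathbb E[u(a+y+e^{-2y}v)]$ is minimized at $y=0$. Hence
$$\mathbb E[u'(a+v)(1-2v)]=0\qquad\text{for every }a\in\mathbb R.\tag{4}$$

Let $g(x)\triangleq u'(x)e^{-r^2x}$, which is continuous and decays exponentially as $x\to\infty$. For $k>0$, define
$$(I_kg)(a)\triangleq\frac1{\Gamma(k)}\int_0^\infty y^{k-1}g(a+y)\,dy.$$
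Tonelli's theorem and the beta integral give $I_jI_k=I_{j+k}$. The density of $v$ is proportional to $y^{-1/2}e^{-r^2y}$, so (4) states that $I_{1/2}g=I_{3/2}g$. Applying $I_{1/2}$ gives $I_1g=I_2g$.

Since $(I_2g)'=-I_1g$ and $(I_1g)'=-g$, the function $g$ is a multiple of $e^{-x}$. Thus $u'$ is a multiple of $e^{(r^2-1)x}$. As $u'$ is nonnegative, nondecreasing and nonconstant, the multiple is positive and $r^2>1$. ∎

## B Upper Bounds

### B.1 Auxiliary results

Let $\psi(y)\triangleq(1-e^{-\beta y})/\beta$. By (3),
$$G_\theta=w(X)\,W\,\psi(L_\theta),\qquad\psi(y)\le\min\{y,1/\beta\}.$$

**Gaussian tails.** Define $z>0$, $\omega$ and $\tau$ by
$$z^2\triangleq2\ell-\log\ell,\qquad\omega\triangleq e^{\gamma z^2/2},\qquad\tau\triangleq e^{-z^2/(2r^2)}.$$
Since $\ell\ge2$, we have $3\le\frac32\ell\le z^2\le2\ell$. Using $\gamma\ge\beta/2$, $r^2\le2$ and $e^x\ge ex$, we obtain
$$R_\beta=\frac{V\omega}{n\beta}=\frac\tau{\beta\sqrt\ell}\ge\frac{V\ell}n,\qquad\tau\le e^{-3\ell/8}.\tag{5}$$
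The bounds $\frac{2x}{1+x^2}\varphi(x)\le Q(|\zeta|>x)\le\frac2x\varphi(x)$ give
$$\mathbb P(|\epsilon|>z)\ge\frac{2V}{5n},\qquad\mathbb E[W\mathbf 1_{|\epsilon|>z}]=Q(|\zeta|>z/r)\le\beta R_\beta.\tag{6}$$

**Distances.** Let $d(a,s)\triangleq\min\{1,\max(|a|,|\log s|)\}$ and $d_\theta\triangleq d(a_\theta,s_\theta)$. Then
$$h^2(a,s)\ge d(a,s)^2/35,\qquad h_\theta^2=h^2(ra_\theta,s_\theta)\le d_\theta^2.\tag{7}$$
To see this, note that the square root in (1) equals $(\cosh\log s)^{-1/2}$. If $|\log s|\ge d$, then $h^2\ge1-(1+d^2/2)^{-1/2}\ge d^2/6$. Otherwise $|a|\ge d$ and $s\le e$, so $h^2\ge1-e^{-d^2/(4+4e^2)}\ge d^2/35$. The second claim follows from $h^2(a,s)\le\min\{1,(a^2+\log^2s)/4\}$.

**Counting.** A *$K$-grid* cuts each coordinate of $(a,s)\in\mathbb R\times(0,\infty)$ at no more than $K$ thresholds, into intervals that are open on the left and contain their finite right endpoints. Its *cells* are the products of these intervals.

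Fix $x_1,\dots,x_n$. The cells containing $(a_\theta(x_i),s_\theta(x_i))$, $i\le n$, are determined by at most $nK$ threshold comparisons for each of $\mu_\theta$ and $\sigma_\theta$. A class of VC dimension at most $V$ induces at most $(em/V)^V$ patterns on $m\ge V$ points (Sauer 1972). Hence the number $N$ of cell sequences realized by $\Theta$ satisfies
$$\log N\le2V\log(enK/V).\tag{8}$$
We combine this with the following consequence of Jensen's inequality:
$$\mathbb E[e^{A_j}]\le1\ \text{ for all }j\le N\quad\Longrightarrow\quad\mathbb E\max_{j\le N}A_j\le\log N.\tag{9}$$

The next lemma covers all Gaussians, however narrow, with a finite grid.

**Lemma 5.** *There is a $K$-grid with $\log K\le C(1/\beta+\ell)$ such that, for every cell $\mathcal C$ and every $(a,s)\in\mathcal C$, the envelope $\psi_{\mathcal C}\triangleq\sup_{(a',s')\in\mathcal C}\psi(L_{a',s'})$ satisfies*
$$Q\big[(e^{\psi_{\mathcal C}/2}-e^{L_{a,s}/2})^+\big]\le V/n.$$

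*Proof.* Let $M\triangleq\lceil36e^{1/\beta}(n/V)^2\rceil$. As thresholds, take the multiples of $M^{-7}$ in $[-2M,2M]$ for $a$, and those in $(0,M]$ for $s$. Then $K\le5M^8$. The Gaussian density satisfies
$$q_{a,s}(\zeta)\le\min\Big\{\frac1s,\frac1{|\zeta-a|},\frac s{(\zeta-a)^2}\Big\},\qquad|\partial_aq_{a,s}|+|\partial_sq_{a,s}|\le\frac1{s^2}.$$
We claim that, for $\zeta$ outside a set of $Q$-measure at most $2/M$, the value $q_{a,s}(\zeta)$ varies by at most $1/M$ over a given cell. There are four cases.

1. If $s>M$ on the cell, then $q_{a,s}\le1/M$ everywhere.
2. If $|a|\ge2M$ on the cell, then $q_{a,s}\le1/M$ outside $\{|\zeta|>M\}$.
3. If $s\le M^{-3}$ and $a$ ranges over an interval of length $M^{-7}$, then $q_{a,s}\le sM^2\le1/M$ outside the $1/M$-neighborhood of that interval.
4. Every remaining cell is a square of side $M^{-7}$ on which $s>M^{-3}$, and the derivative bound applies.

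Outside the exceptional set, $\psi(y)\le y$ gives $e^{\psi_{\mathcal C}/2}\le e^{L_{a,s}/2}+(M\varphi)^{-1/2}$. On it, $e^{\psi_{\mathcal C}/2}\le e^{1/(2\beta)}$. Since $\int\sqrt\varphi<3$, the integral in the lemma is at most $3/\sqrt M+2e^{1/(2\beta)}/M\le V/n$. ∎

### B.2 Proof of Lemma 1

Let $\ell_0\triangleq2000$. If $\beta\ell\le\ell_0$ (*Case A*), set $T\triangleq z$. Otherwise (*Case B*), set $T\triangleq\sqrt3z/2$.

Parts I–III treat large, small and intermediate residuals, conditionally on $X_1,\dots,X_n$. Part IV passes from these inputs to their distribution. We write $w_i=w(X_i)$.

**Part I: $|\epsilon|>z$.** Since $G_\theta\le W/\beta$, (6) gives
$$\mathbb E\sup_\theta P_n[G_\theta\mathbf 1_{|\epsilon|>z}]\le R_\beta.\tag{10}$$

**Part II: $|\epsilon|\le T$.** Let $\omega_T\triangleq e^{\gamma T^2/2}$ and
$$\kappa_i\triangleq\frac{w_iW_i\mathbf 1_{|\epsilon_i|\le T}}{2\omega_T}\in[0,\tfrac12],\qquad b(a,s)\triangleq Q\big[(1-e^{L_{a,s}/2})\mathbf 1_{|\zeta|>T/r}\big].$$
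By convexity, $e^{\kappa y}-1\le2\kappa(e^{y/2}-1)$ for $\kappa\in[0,1/2]$. Also, $Q[e^{L_{a,s}/2}]=1-h^2(a,s)$. Hence, for each cell $\mathcal C$ of Lemma 5 and each $(a,s)\in\mathcal C$,
$$\log\mathbb E\,e^{\kappa_i\psi_{\mathcal C}(\zeta_i)}\le\frac{w_i}{\omega_T}Q\big[(e^{\psi_{\mathcal C}/2}-1)\mathbf 1_{|\zeta|\le T/r}\big]\le\frac{w_i}{\omega_T}\Big(\frac Vn-h^2(a,s)+b(a,s)\Big).$$
Apply (9) to the sums
$$\sum_i\Big(\kappa_i\psi_{\mathcal C_i}(\zeta_i)-\log\mathbb E\,e^{\kappa_i\psi_{\mathcal C_i}(\zeta_i)}\Big),$$
indexed by the cell sequences realized by $\Theta$. Multiplying by $2\omega_T/n$ and using (8) and (5), we get
$$\mathbb E\sup_\theta P_n\big[G_\theta\mathbf 1_{|\epsilon|\le T}+2w\,(h^2-b)(a_\theta,s_\theta)\big]\le CR_\beta(1+\beta\ell)\frac{\omega_T}\omega\le CR_\beta.\tag{11}$$
The last step uses $\beta\ell\le\ell_0$ in Case A, and $\omega_T/\omega=e^{-\gamma z^2/8}\le e^{-3\beta\ell/32}$ in Case B.

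In Case A, (6) gives $b\le R_\beta$. Adding (10) and (11) and using (7) yields
$$\mathbb E\sup_\theta P_n\big[G_\theta+wd_\theta^2/35\big]\le CR_\beta.\tag{12}$$

**Part III: $T<|\epsilon|\le z$.** We now prove (12) in Case B. Let $\delta\triangleq\tau^{1/3}<1$ and
$$B\triangleq\{(a,s):(a,\log s)\notin(-\delta,\delta]^2\}.$$
Then $\delta^2\mathbf 1_B\le d^2$. Outside $B$, the mean value theorem in $(a,\log s)$ gives $|L_{a,s}(\zeta)|\le C\delta(1+\zeta^2)$. Gaussian tail bounds and (5) give
$$Q(|\zeta|>T/r)\le\tau^{3/4},\qquad\delta\,Q\big[(1+\zeta^2)\mathbf 1_{|\zeta|>T/r}\big]\le C\sqrt\ell\,\tau^{13/12}\le CR_\beta.\tag{13}$$
Since $1-e^{y/2}\le\min\{1,|y|\}$, it follows that
$$b\le\tau^{3/4}\mathbf 1_B+CR_\beta\le\tau^{1/12}d^2+CR_\beta.\tag{14}$$

Let $U\triangleq wW\mathbf 1_{T<|\epsilon|\le z}/\omega\in[0,1]$. The two bounds on $\psi$ give
$$G_\theta\mathbf 1_{T<|\epsilon|\le z}\le\frac\omega\beta\,U\,\mathbf 1_B(a_\theta,s_\theta)+C\delta W(1+\zeta^2)\mathbf 1_{|\epsilon|>T}.$$
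The last term does not depend on $\theta$ and has mean at most $CR_\beta$ by (13).

For the first term, take $\lambda\triangleq\frac1{12}\log(1/\tau)\ge\ell/32$. Then
$$\log\mathbb E\,e^{\lambda U_i}\le e^\lambda\,\mathbb E[U_i]\le\tau^{-1/12}w_i\tau^{3/4}/\omega=w_i\delta^2/\omega.$$
Membership in $B$ is determined by a $2$-grid. Therefore (8) and (9) give
$$\mathbb E\sup_\theta\sum_i\big(\lambda U_i-w_i\delta^2/\omega\big)\,\mathbf 1_B\big(a_\theta(X_i),s_\theta(X_i)\big)\le CV\ell.$$
Multiplying by $\omega/(n\beta\lambda)$ and using $\beta\lambda\ge\ell_0/32$, we obtain
$$\mathbb E\sup_\theta P_n\Big[G_\theta\mathbf 1_{T<|\epsilon|\le z}-\frac{32}{\ell_0}wd_\theta^2\Big]\le CR_\beta.\tag{15}$$
In Case B we have $\ell>\ell_0$, so $2\tau^{1/12}+32/\ell_0\le1/35$. Adding (10), (11) and (15), and using (7) and (14), proves (12).

**Part IV: New inputs.** Take a grid that divides $[-1,1]$ into equal intervals of length at most $V/n$, in both $a$ and $\log s$, with $K\le Cn/V$. The function $d^2$ varies by at most $2V/n$ on each cell.

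Let $m_\theta(x)\in[0,1]$ be $w(x)$ times the infimum of $d^2$ over the cell containing $(a_\theta(x),s_\theta(x))$. For an independent second sample, write
$$P_n'-3P_n=2(P_n'-P_n)-(P_n'+P_n).$$
Symmetrization with independent random signs $\chi_i$ gives
$$\mathbb E\sup_\theta\big\{\mathbb E[m_\theta]-3P_nm_\theta\big\}\le\frac4n\,\mathbb E\sup_\theta\sum_i(\chi_i-\tfrac12)\,m_\theta(X_i)\le\frac{CV\ell}n.$$
The last step uses (8) and (9), because $\mathbb E\,e^{(\chi_i-1/2)m}\le e^{(m^2-m)/2}\le1$ for $m\in[0,1]$. By (5),
$$\mathbb E\sup_\theta\big\{\mathbb E[wd_\theta^2]-3P_n[wd_\theta^2]\big\}\le CR_\beta.$$
Divide this by $105$, add (12), and use $h_\theta^2\le d_\theta^2$. ∎

### B.3 Proof of Theorem 2

Let $\Delta\triangleq\eta+\mathrm{OCE}(\theta')-\mathrm{OCE}(\theta_*)$, which is nonnegative by Proposition 1. We may assume $\Delta\le1$, since the left-hand side of the claim is at most $1$.

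By hypothesis, $P_ne^{\beta F_r(\hat\theta,\cdot)}\le e^{\beta\eta}P_ne^{\beta F_r(\theta',\cdot)}$. Taking expectations and using (3),
$$-\mathbb E[P_nG_{\hat\theta}]\le\mathbb E[w(X)]\,\frac{e^{\beta\Delta}-1}\beta\le2\Delta.$$
Lemma 1 now gives the first claim.

For $\beta=1/\log n$, we have $R_\beta\le eV(\log n)/n$, and $w\ge1/e$ wherever $\sigma_*\ge\bar\sigma/n$. Bounding $h_{\hat\theta}^2$ by $1$ elsewhere gives the second claim. ∎

## C Lower Bounds and Optimality

### C.1 Decoy models

Suppose $X$ has no atoms, so the sampled inputs are a.s. distinct. Given a forecaster $\theta_\circ$, a *decoy* is any forecaster that differs from $\theta_\circ$ at no more than $V-1$ inputs. Let $\Theta$ consist of $\theta_*$ and the decoys. Every decoy has error $H(\theta_\circ)$.

This model satisfies Assumption 2. Indeed, a shattered set of pairs $(x,t)$ has distinct inputs. The decoys cannot shatter $V$ pairs, because reversing all the labels given by $\theta_\circ$ requires $V$ changes. Adding one function raises the VC dimension by at most one.

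**A two-level instance.** For $\alpha\le1/2$, let $X$ be uniform on $[0,1]$ and $\mu_*=0$. Let $\sigma_*=1$ on $[0,\alpha]$ and $\sigma_*=\Lambda$ elsewhere. Obtain $\theta_\circ$ from $\theta_*$ by doubling the standard deviation on $[0,\alpha]$. Then $H(\theta_\circ)=\alpha h^2(0,2)\ge\alpha/10$.

For $X\le\alpha$ and $v=\epsilon^2/(2r^2)$, the doubling changes the loss from $\log r+v$ to $\log r+\log2+v/4$. This is an increase only if $v<\frac43\log2$, and then both losses lie in $[\log r,1+\log r]$. Hence, for every $r>0$ and every convex nondecreasing $u$ with right derivative $u'$,
$$u(F_r(\theta_\circ,\xi))-u(F_r(\theta_*,\xi))\le u'(1+\log r)\,\mathbf 1_{X\le\alpha}.\tag{16}$$

### C.2 Proof of Theorem 3

The upper bound follows from Lemma 1 with $\bar\sigma=\Lambda$, since $w\ge\Lambda^{-\beta}$ and $H\le1$.

For the lower bound, use the two-level instance with $\alpha\triangleq\min\{1/2,\Lambda^\beta R_\beta/2000\}$. Let $u(x)\triangleq e^{\beta(x-\log r)}/\beta$. Then $\Psi_\beta$ is an increasing function of $\sum_iu(F_r(\theta,\xi_i))$.

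By (6), the number of indices with $X_i>\alpha$ and $|\epsilon_i|>z$ is binomial with mean $m\ge V/5\ge2/5$. By the Paley–Zygmund inequality, it is at least $V/10$ with probability at least $m/(4+4m)\ge1/14$. By Markov's inequality, more than $28n\alpha$ inputs lie in $[0,\alpha]$ with probability at most $1/28$. Thus both counts are favorable with probability at least $1/28$.

On this event, modify $\theta_\circ$ at $\lceil V/10\rceil\le V-1$ of the indices with $X_i>\alpha$ and $|\epsilon_i|>z$. Each contributes at least $\Lambda^\beta\omega/\beta$ to the sum. Set the mean there to $Y_i$, and take the variance small enough to halve that contribution. The total saving is at least
$$\frac V{20}\cdot\frac{\Lambda^\beta\omega}\beta=\frac{n\Lambda^\beta R_\beta}{20}.$$
By (16), the total increase on $[0,\alpha]$ is at most $28e\,n\alpha$, which is smaller. So a decoy strictly beats $\theta_*$, and $\mathcal R(\Psi_\beta)\ge\alpha/280$. ∎

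### C.3 Proof of Theorem 4

That $\Psi_{\beta_*}$ attains the stated order follows from Theorem 3 and (2).

Part I proves the lower bound $cV\ell/n$ for all estimators, which suffices if $\log\Lambda<2$. For $\log\Lambda\ge2$, Parts II and III prove the bound $c\min\{1,(V/n)\log\Lambda\}$ for the two families. The maximum of the two bounds has the claimed order. Every forecaster used below has standard deviations in $[1,\Lambda]$, so the models can be restricted to such forecasters.

**Part I: All estimators.** This is a standard application of Fano's inequality. Let $M\triangleq\lceil8n/(V\ell)\rceil$, so that $M\ge16$ and $\log M\ge\ell/2$. Let $X$ be uniform on $\{1,\dots,V\}\times\{1,\dots,M\}$. For $\theta\in\{1,\dots,M\}^V$, set $\sigma_\theta=1$ and $\mu_\theta(i,j)=\mathbf 1_{\theta_i=j}$. A shattered set uses at most one input from each row, so Assumption 2 holds.

Draw the true $\theta$ uniformly. Given its other coordinates, the mutual information between $\theta_i$ and the sample is at most
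$$\frac n{2VM}\le\frac{\log M}8.$$
This follows by comparison with the distribution whose mean is zero throughout row $i$. By Fano's inequality, any guess of $\theta_i$ is wrong with probability at least $1-\frac18-\frac{\log2}{\log M}\ge\frac12$.

Given any estimator, guess $\theta_i$ by minimum Hellinger distance on row $i$. Distinct hypotheses for this row are at squared distance $2h^2(1,1)/(VM)$. By the triangle inequality, a wrong guess implies that the row contributes at least a quarter of this to $H$. Summing over rows gives expected error at least $c/M\ge cV\ell/n$.

The model is finite, so every criterion has a minimizer. The bound therefore also applies to $\mathcal R(\Psi)$.

**Part II: OCE criteria.** Use the two-level instance with $\alpha\triangleq\min\{1/4,V\log\Lambda/(8n)\}$. With probability at least $1/2$, no more than $\min\{n/2,(V/4)\log\Lambda\}$ inputs lie in $[0,\alpha]$.

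On this event, choose $V-1$ of the other inputs and change the forecast there to $(Y_i,1)$. Each such loss falls from at least $\log r+\log\Lambda$ to $\log r$. For every convex nondecreasing $u$, the sum $\sum_iu(F_r(\theta,\xi_i))$ therefore falls by at least
$$(V-1)(\log\Lambda-1)\,u'(1+\log r)\ge\frac V4(\log\Lambda)\,u'(1+\log r).$$
By (16), this covers the increase on $[0,\alpha]$.

Apply this to $u(\cdot-t)$ for each $t$, and take the infimum over $t$. The decoy then has criterion value at most that of $\theta_*$. Hence $\mathcal R(\Psi)\ge\alpha/20$.

**Part III: Additive criteria.** We arrange forecasts of increasing width in a cycle. Advancing one step around the cycle preserves the distribution of any loss. Only the step from the widest forecast back to the narrowest needs information that is absent from the input.

*The instance.* Let $J\triangleq\lfloor\log_2\Lambda\rfloor$. Let $Z_0,\dots,Z_J$ be independent centered Gaussians with $\mathrm{Var}(Z_0+\dots+Z_j)=4^j$ for each $j$. Define
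$$Y\triangleq\sum_{j=0}^JZ_j,\qquad f_j\triangleq\Big(\sum_{k>j}Z_k,\ 2^j\Big).$$
Independently, draw $I$ uniformly from $\{0,\dots,J\}$ and $U$ uniformly from $[0,1]$. Let $X\triangleq(U,I,(Z_k)_{k>I})$. Then $Y$ is conditionally Gaussian given $X$, and $\theta_*(X)=f_I$.

Put $\alpha\triangleq\frac1{500}\min\{1,V(J+1)/n\}$. Let $\theta_\circ(X)\triangleq f_{I+1}$ if $U\le\alpha$ and $I<J$, and $\theta_\circ(X)\triangleq f_I$ otherwise. This is a function of $X$. Since $h^2(a,2)\ge1/10$ for all $a$, we have $H(\theta_\circ)\ge\alpha/20$.

*The loss.* Let $I'\triangleq I+1\bmod(J+1)$, and set
$$D\triangleq S(f_I,Y)-\min_jS(f_j,Y),\qquad D'\triangleq S(f_{I'},Y)-\min_jS(f_j,Y).$$
Both $I$ and $I'$ are uniform and independent of $(Z_j)$. Hence $D$ and $D'$ are nonnegative and identically distributed. Choose a quantile $g\ge0$ such that
$$\mathbb P(D>g)\le8/n\le\mathbb P(D\ge g).$$

*The decoy.* Give all these variables a subscript $i$ for the $i$th observation. At each input with $U_i\le\alpha$, use that observation's forecast $f_{I'}$ if $D_i'\le g$. Otherwise, use whichever of its forecasts $f_0,\dots,f_J$ has the smallest loss. This rule uses unobserved variables, which is permitted because we only need to show that a suitable decoy exists.

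Relative to $\theta_*$, the $i$th loss increases by at most
$$\Delta_i\triangleq\big(\min\{D_i',g\}-\min\{D_i,g\}\big)\mathbf 1_{U_i\le\alpha}.$$
These variables are independent, have mean zero, and are at least $-g$. Consider three events.

1. *The total increase satisfies $\sum_i\Delta_i\le g$.* Feige (2006, Theorem 1) proved that independent nonnegative variables $A_i$ with means at most $1$ satisfy $\mathbb P(\sum_iA_i<\sum_i\mathbb E[A_i]+1)\ge1/13$. Taking $A_i=1+\Delta_i/g$ shows that this event has probability at least $1/13$. If $g=0$, it is certain.

2. *The rule departs from $\theta_\circ$ at no more than $V-2$ inputs.* A departure requires $U_i\le\alpha$, and either $I_i=J$ or $D_i'>g$. The expected number of departures is at most
$$n\alpha\Big(\frac1{J+1}+\frac8n\Big)\le\frac{V+8}{500}\le\frac V{100}.$$
Since $V-1\ge V/2$, this event fails with probability at most $1/50$.

3. *Some index has $U_i>\alpha$ and $D_i\ge g$.* This fails with probability at most $(1-4/n)^n\le e^{-4}<1/50$.

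All three events hold with probability at least $1/13-2/50>1/30$. In that case, make one further change: at an index from the third event, use the forecast $f_j$ of smallest loss. This saves at least $g$, and the total number of changes is at most $V-1$.

The result is a decoy whose criterion value is at most that of $\theta_*$. Since $J+1\ge\log\Lambda$,
$$\mathcal R(\Psi)\ge\frac\alpha{600}\ge c\min\Big\{1,\frac Vn\log\Lambda\Big\}.\qquad∎$$
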